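\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title{The Exact Range of the Inverse Simpson Paradox\\
(How convincingly can the loser win?)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that treatment $A$ has a higher success rate than treatment $B$,
both rates lying strictly between 0 and 1. Percus and Percus asked when
the data can be split into two trials that both favor $B$ at a prescribed
level of significance. We work in their setting: counts are treated as
continuous, and a difference of rates is measured in units of its
estimated standard deviation. A short direct argument shows that a common
level of $z>0$ standard deviations is attainable exactly when
$z^2<\min(N_AF_A/S_A,\,N_BS_B/F_B)$, where $N$, $S$, $F$ count cases,
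successes and failures. This contains their sufficient condition, once
two interchanged cases in it are put right; as printed, that condition is
false.
\end{abstract}

\section{Introduction}

Whoever has lost a statistical comparison has one move left, which is to
ask that the data be broken down. In the hospital example of \cite{PP},
$A$ cures 900 patients out of 1000, and $B$ only 800 out of 1000. But sort
the same patients as in Table 1, and $B$ comes out ahead in each group by
eight standard deviations.

\begin{table}[htbp]
\caption{A Made-to-Order Reversal}
\begin{center}
\begin{tabular}{l c c c}
 &Trial 1 &Trial 2 &Total\\
Cured/treated by $A$ &900/960 &0/40 &900/1000\\
Cured/treated by $B$ &749/749 &51/251 &800/1000\\
Lead of $B$, in standard deviations &8.00 &8.00 &\\
\end{tabular}
\end{center}
\end{table}

Reversal on pooling is Simpson's paradox \cite{Si}, and the opposite
process of subdividing a given table also has a history. Zidek \cite{Zi}
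considered maximal Simpson disaggregations, and Hadjicostas \cite{Ha}
found the limiting proportion of subdivisions that show the paradox. The
closest work, and the source of our question, is that of Percus and Percus
\cite{PP}, who require the reversal to hold at a prescribed level of
significance. They fix the sizes of the two trials, solve for the four
success rates in terms of the still unknown standard deviations, bound
these deviations, and finally specialize the sizes. The outcome is a
sufficient condition.

It is simpler to fix two of the rates, as in Table 1, and let the sizes
vary. Each trial is then controlled by a single parameter, and the
condition that results is necessary as well as sufficient. The pattern of
Table 1 is not new: with $A$ and $B$ exchanged, it is the prototype in
Fig.~2 of \cite{PP}, whose significance is not evaluated there. What we
add is that this pattern already attains every attainable level.

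\section{The Inverse Problem}

We keep the notation of \cite{PP}, including $\bar x=1-x$. The data are
$S_A$ successes and $F_A$ failures in $N_A$ cases for $A$, and likewise
for $B$. Put $N=N_A+N_B$, $\gamma=N_A/N$, $P_A=S_A/N_A$, $P_B=S_B/N_B$,
and assume throughout that
\[
0<P_B<P_A<1 .
\]
A \emph{decomposition} assigns fractions $\alpha_1=\alpha$,
$\alpha_2=\bar\alpha$ of the $A$ cases, and $\beta_1=\beta$,
$\beta_2=\bar\beta$ of the $B$ cases, to trials 1 and 2. Here
$0<\alpha,\beta<1$, and the success rates $P_{Ai},P_{Bi}\in[0,1]$ satisfy
\begin{equation}\label{mix}
\alpha P_{A1}+\bar\alpha P_{A2}=P_A,\qquad
\beta P_{B1}+\bar\beta P_{B2}=P_B .
\end{equation}
As in \cite{PP}, the resulting counts need not be integers. The level at
which trial $i$ favors $B$ is
\begin{equation}\label{level}
C_i'=\frac{P_{Bi}-P_{Ai}}{\sigma_i},\qquad
\sigma_i^2=\frac{P_{Ai}\bar P_{Ai}}{\gamma\alpha_i}
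+\frac{P_{Bi}\bar P_{Bi}}{\bar\gamma\beta_i}.
\end{equation}
Thus $N^{1/2}C_i'$ is the usual number of standard deviations. The normal
approximation translates it into a confidence, but this plays no part in
the proofs. We call $C'>0$ \emph{attainable} if some decomposition has
$\sigma_1,\sigma_2>0$ and $C_1'=C_2'=C'$.

\section{Attainable Levels of Significance}

\begin{theorem}
Let $0<P_B<P_A<1$. A level $C'>0$ is attainable if and only if
\begin{equation}\label{sharp}
C'<C^*\equiv
\min\left(\frac{\gamma\bar P_A}{P_A},\,
\frac{\bar\gamma P_B}{\bar P_B}\right)^{1/2},
\end{equation}
and the decomposition can then be taken with $\alpha>\beta$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Put all successes of $A$ in trial 1 and all failures
of $B$ in trial 2. That is, for $P_A<\alpha<1$ and $0<\beta<P_B$, take
\[
P_{A1}=P_A/\alpha,\quad P_{B1}=1,\qquad
P_{A2}=0,\quad \bar P_{B2}=\bar P_B/\bar\beta .
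\]
Then \eqref{mix} holds, both trials favor $B$, and exactly one term of
each $\sigma_i^2$ is nonzero, so that
\begin{equation}\label{split}
(C_1')^2=\frac{\gamma\,\alpha(\alpha-P_A)}{P_A},\qquad
(C_2')^2=\frac{\bar\gamma\,\bar\beta(\bar\beta-\bar P_B)}{\bar P_B}.
\end{equation}
As $\alpha$ runs from $P_A$ to 1, the first expression runs from 0 to
$\gamma\bar P_A/P_A$. Independently, as $\bar\beta$ runs from $\bar P_B$
to 1, the second runs from 0 to $\bar\gamma P_B/\bar P_B$. Under
\eqref{sharp}, both can therefore be made equal to $(C')^2$.

\emph{Necessity.} By \eqref{mix}, some trial has $P_{Ai}\ge P_A$. In that
trial $0<P_{Bi}-P_{Ai}\le\bar P_{Ai}$, and keeping only the first term of
$\sigma_i^2$ gives
\[
(C_i')^2\le\gamma\alpha_i\,\bar P_{Ai}/P_{Ai}<\gamma\bar P_A/P_A .
\]
Likewise some trial has $P_{Bj}\le P_B$. There
$0<P_{Bj}-P_{Aj}\le P_{Bj}$, and keeping only the second term gives
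$(C_j')^2\le\bar\gamma\beta_j\,P_{Bj}/\bar P_{Bj}
<\bar\gamma P_B/\bar P_B$.
\end{proof}

Multiplying the square of \eqref{sharp} by $N$ gives the form stated in
the abstract.

\section{Comparison and Realizations}

Let us now recover the result of Percus and Percus. With $u=P_A/P_B>1$ and
$v=\bar P_B/\bar P_A>1$, the sufficient condition that they derive in
\cite[(C.9)]{PP} is
\begin{equation}\label{PPbound}
C'\le R\equiv 2(\gamma\bar\gamma)^{1/2}\;
\frac{\min(u,v)^2-1}{u^2v^2-1}\cdot\frac{P_A-P_B}{\max(u,v)} .
\end{equation}

\begin{corollary}
Let $0<P_B<P_A<1$. Every $C'>0$ satisfying \eqref{PPbound} is attainable,
with $\alpha>\beta$.
\end{corollary}

\begin{proof}
The first fraction in \eqref{PPbound} is less than 1. The second is at
most $\min(\bar P_A,P_B)$, because $(P_A-P_B)/v\le\bar P_A$ and
$(P_A-P_B)/u\le P_B$. Since $4x\bar x\le1$ for all $x$,
\[
R^2<\min(4\gamma\bar P_A^2,\,4\bar\gamma P_B^2)\le (C^*)^2 .\qedhere
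\]
\end{proof}

A correction is needed at this point. In passing from (C.9) to their final
statement, (5.7) or (C.10) in the arXiv version, Percus and Percus
separate the cases $P_A+P_B\ge1$ and $P_A+P_B\le1$, which are $u\le v$ and
$u\ge v$. The two formulas are attached to the wrong cases, with the
effect of exchanging $\min$ and $\max$ in \eqref{PPbound}. The printed
statement is false. For $\gamma=1/2$, $P_A=.99$, $P_B=.75$, its first line
allows
\[
C'=\frac{25^2-1}{33^2-1}\cdot\frac{.24}{1.32}=\frac{39}{374}>.104,
\qquad\text{whereas}\qquad C^*=198^{-1/2}<.072 .
\]
The data $P_A=.25$, $P_B=.01$ refute its second line with the same
numbers. The Corollary is their statement with the cases restored, and the
Theorem decides every instance of the printed version as well.

For the hospital data, $\gamma=1/2$, $P_A=.9$, $P_B=.8$. Condition
\eqref{PPbound} reaches only $R\approx.0033$, while
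$C^*=18^{-1/2}\approx.236$, or 10.54 standard deviations. In particular
the level $.107$ reported in \cite{PP} is attainable. Asking for eight
standard deviations in \eqref{split} gives $\alpha=.96$ and
$\bar\beta\approx.251$, which is Table 1.

The rates 0 and 1 are only a convenience. Fix $0<C'<C^*$, put
$P_{A2}=\epsilon$, $P_{B1}=1-\epsilon$, and determine the other two rates
from \eqref{mix}. Near the solution found above, $C_1'$ and $C_2'$ are
smooth in $(\alpha,\beta,\epsilon)$. By \eqref{split}, their Jacobian in
$(\alpha,\beta)$ at $\epsilon=0$ is diagonal with nonzero entries. The
implicit function theorem therefore gives $C_1'=C_2'=C'$ for small
$\epsilon>0$, with all four rates in $(0,1)$. If these proportions are
held fixed as $N\to\infty$, all eight counts grow linearly with $N$, and
rounding them to integers with the given totals changes each $C_i'$ by
$O(1/N)$.

One may also wish to prescribe $\alpha$ and $\beta$ in advance. The
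conditions given in \cite{PP} for that case are not needed above; for
completeness they are proved in Appendix A.

\section{Concluding Remarks}

The limit on an inverse Simpson reversal has a plain cause. One of the
trials must leave $A$ with at least its overall rate, and $B$ cannot do
better there than succeed every time. One of them must leave $B$ with at
most its overall rate, and $A$ cannot do worse there than fail every time.
Nothing else stands in the way. In particular, for fixed $\gamma$ and
$0<P_B<P_A<1$, the attainable number of standard deviations grows like
$N^{1/2}$. A large sample thus offers no protection against a grouping
chosen after the outcomes are known.

\appendix
\section{Trials of Prescribed Size}

Let $0<\beta<\alpha<1$ be given. The case $\alpha<\beta$ follows by
renumbering the trials, and $\alpha=\beta$ permits no reversal, by
\eqref{mix}. For any pair $x_1,x_2$, write
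$x_\alpha=\alpha x_1+\bar\alpha x_2$ and
$x_\beta=\beta x_1+\bar\beta x_2$. Set
\[
D_1=\bar P_A-\bar\alpha\bar P_B/\bar\beta,\quad
D_2=P_B-\beta P_A/\alpha,\quad
D=\min(D_1,D_2),\quad m=\min(\beta,\bar\alpha).
\]
We show that, for a common level $C'>0$ with these sizes,
\begin{align}
&C'\le\min(D_1/\sigma_\alpha,\,D_2/\sigma_\beta)
&&\text{is necessary,}\label{nec}\\
&C'\le2(\gamma\bar\gamma m)^{1/2}D
&&\text{is sufficient.}\label{suf}
\end{align}
The elimination and the variance bound below are those of
\cite[Appendices B, C]{PP}. We add a fixed point step, which is needed
because the $\sigma_i$ depend on the rates being sought.

Given gaps $d_i=P_{Bi}-P_{Ai}\ge0$, the linear system \eqref{mix} has
determinant $\alpha-\beta$ and fixes the four rates, with
\begin{align*}
(\alpha-\beta)(P_{A1}-P_{A2})&=P_A-P_B+d_\beta, &
(\alpha-\beta)P_{A2}&=\alpha(D_2-d_\beta),\\
(\alpha-\beta)(P_{B1}-P_{B2})&=P_A-P_B+d_\alpha, &
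(\alpha-\beta)\bar P_{B1}&=\bar\beta(D_1-d_\alpha).
\end{align*}
By the left column, $P_{A2}$ is the smallest rate and $P_{B1}$ the
largest. By the right column, all four then lie in $[0,1]$ exactly when
$d_\alpha\le D_1$ and $d_\beta\le D_2$.

Taking $d_i=C'\sigma_i$ gives \eqref{nec}. This is \cite[(5.4)]{PP}, whose
other two entries are redundant because
$\bar\beta\sigma_\alpha\ge\bar\alpha\sigma_\beta$ and
$\alpha\sigma_\beta\ge\beta\sigma_\alpha$. It implies $D_1,D_2\ge0$, which
is \cite[(5.5)]{PP}; the inequality $\alpha/\beta\ge P_A/P_B$ so obtained
goes back to Cornfield et al.\ \cite{Co}.

Now assume \eqref{suf}, which is \cite[(C.5)]{PP}; in particular $D>0$.
For $(d_1,d_2)\in[0,D]^2$ the rates lie in $[0,1]$, so
\[
\sigma_i^2\le\frac14\left(\frac1{\gamma\alpha_i}
+\frac1{\bar\gamma\beta_i}\right)<\frac1{4\gamma\bar\gamma m}.
\]
Hence $(d_1,d_2)\mapsto(C'\sigma_1,C'\sigma_2)$ maps $[0,D]^2$
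continuously into $[0,D)^2$. By Brouwer's theorem, a continuous map of a
closed square into itself has a fixed point. At that point $d_1,d_2<D$, so
all four rates lie in $(0,1)$. Thus $\sigma_i>0$ and
$C_i'=d_i/\sigma_i=C'$, as required.

Finally, the particular sizes chosen in \cite[(C.8)]{PP} are
\[
\beta=\frac{v^2-1}{u^2v^2-1},\qquad
\bar\alpha=\frac{u^2-1}{u^2v^2-1}.
\]
They give $D_1=(P_A-P_B)/v$ and $D_2=(P_A-P_B)/u$, so that
$R=2(\gamma\bar\gamma)^{1/2}mD$. Since $m\le m^{1/2}$, every $C'>0$
satisfying \eqref{PPbound} is attainable with these sizes too.

\begin{thebibliography}{9}

\bibitem{Co} Cornfield, J., Haenszel, W., Hammond, E. C., Lilienfeld,
A. M., Shimkin, M. B. and Wynder, E. L. (1959). Smoking and lung cancer:
recent evidence and a discussion of some questions.
\emph{J. Natl. Cancer Inst.} 22, 173--203.

\bibitem{Ha} Hadjicostas, P. (1998). The asymptotic proportion of
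subdivisions of a $2\times2$ table that result in Simpson's paradox.
\emph{Combin. Probab. Comput.} 7, 387--396. Corrigendum (1999), 8, 599.

\bibitem{PP} Percus, O. E. and Percus, J. K. (2008). The Inverse Simpson
Paradox (How to win without overtly cheating). arXiv:0801.4522.

\bibitem{Si} Simpson, E. H. (1951). The interpretation of interaction in
contingency tables. \emph{J. Roy. Statist. Soc.} B 13, 238--241.

\bibitem{Zi} Zidek, J. (1984). Maximal Simpson-disaggregations of
$2\times2$ tables. \emph{Biometrika} 71, 187--190.

\end{thebibliography}

\end{document}
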